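# Sharp fluctuation bounds for a splitting algorithm with a weakly contractive or nonexpansive viscosity term

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what remains of a strong convergence theorem of Cho, Qin and Wang when its contraction $f$ is weakened. Let the domain have diameter at most $D$, let the viscosity weights be $(n+2)^{-\sigma}$ with $0<\sigma\le1$, and let the other parameters be constant and the errors zero.

If $\|f(x)-f(y)\|^2\le\|x-y\|^2-\nu\|x-y\|^{2k}$ with $\nu>0$ and $k>1$, and if $\sigma<1$, the iterates converge strongly. Their worst-case number of $\varepsilon$-fluctuations is $\exp\big((\pi c_k+o(1))\nu^{-1/2}(\sqrt2/\varepsilon)^{k-1}\big)$, where $c_k$ is the value of a planar variational problem.

If $f$ is only nonexpansive, the iterates may diverge in norm, and $x_n-f(x_n)$ converges strongly for all data if and only if $\sigma<1/2$. Its worst-case number of $\varepsilon$-fluctuations is then $\exp\big((\sqrt2\pi+o(1))D/\varepsilon\big)$. Both lower bounds hold for all control sequences allowed in the original theorem.

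**Keywords:** monotone operator; viscosity approximation; weak contraction; fluctuation; metastability

## 1 Introduction and preliminaries

Throughout, $H$ is an infinite-dimensional real Hilbert space, and $C\subset H$ is nonempty, closed and convex, with diameter at most $D$. We write $\mathrm{Fix}(S)$ for the fixed point set of $S$, $\mathrm{Proj}_C$ for the metric projection, and $I_C$ for the indicator function of $C$.

A mapping $S:C\to C$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|x-y-Sx+Sy\|^2,\quad\forall x,y\in C.$$
A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Let $B$ be maximal monotone with $\mathrm{Dom}(B)\subset C$, and put $J_r=(I+rB)^{-1}$. We assume that $\Omega=\mathrm{Fix}(S)\cap(A+B)^{-1}(0)$ is nonempty.

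Cho, Qin and Wang [1] combined forward-backward splitting with Moudafi's viscosity method [2] in the algorithm
$$\begin{cases}z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ y_n=J_{r_n}(z_n-r_nAz_n+e_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)(\gamma_ny_n+(1-\gamma_n)Sy_n).\end{cases}\tag{1.1}$$
Here $x_0\in C$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and the controls satisfy:

- (a) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (b) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (c) $\gamma_n\ge\kappa$, $\sup\gamma_n<1$ and $\gamma_{n+1}-\gamma_n\to0$;
- (d) $0<\inf r_n\le\sup r_n<2\alpha$ and $\sum|r_{n+1}-r_n|<\infty$;
- (e) $\sum\|e_n\|<\infty$.

They proved that if $f:C\to C$ is a strict contraction, then $x_n$ converges strongly to the solution of $\bar x=\mathrm{Proj}_\Omega f(\bar x)$. We ask how far the hypothesis on $f$ can be relaxed, and at what cost. Fix $k>1$ and $\nu\ge0$, and assume only that $f:C\to C$ satisfies
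$$\|f(x)-f(y)\|^2\le\|x-y\|^2-\nu\|x-y\|^{2k}.\tag{1.2}$$
For $\nu=0$ this says that $f$ is nonexpansive. For $\nu>0$, $f$ is a weak contraction in the sense of [3]; the sine on $[-1,1]$ is an example with $k=2$. In terms of $G=I-f$, condition (1.2) reads
$$2\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2+\nu\|x-y\|^{2k}.\tag{1.3}$$

Suzuki [4] showed that the classical viscosity schemes still converge for Meir–Keeler contractions, which include the case $\nu>0$. Nonexpansive $f$ leads to the hierarchical fixed point problem of Moudafi and Maingé [5].

Computable rates of norm convergence do not exist in general for such methods [6], so one counts fluctuations or bounds metastability instead [7]. Let $\mathrm{Fl}_\varepsilon(u_n)$ be the supremum of all $N$ for which there are indices
$$m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N\quad\text{with}\quad\|u_{m_i}-u_{n_i}\|\ge\varepsilon\ \text{ for all }i.$$
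A sequence in $H$ converges strongly exactly when this number is finite for every $\varepsilon>0$.

Rates of metastability for constant or strictly contractive $f$ are given in [8–10]. The work closest to ours is that of Kohlenbach and Pinto [11], who treat Meir–Keeler contractions in hyperbolic spaces. Under (1.2) with $\nu>0$, their bound for the implicit scheme [11, Theorem 3.6] has a nesting depth of order $\varepsilon^{-(2k-1)(2k-2)}\log(1/\varepsilon)$. Combined with the rate of [8], it iterates the counterfunction a number of times that is at least exponential in this depth. We know of no earlier matching lower bound.

In this paper, we show that in Hilbert space the correct order of the exponent is $\varepsilon^{-(k-1)}$, and we find its leading constant. We do so for the implicit scheme, and for (1.1) with suitable power weights and otherwise constant parameters. We also treat the endpoint $\nu=0$. To state the results, define
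$$c_k=\sup\int\frac{\sqrt{F'(u)E'(u)}}{E(u)+F(u)^k}\,du,\tag{1.4}$$
where the supremum is over pairs of nondecreasing $C^1$ functions $F\ge1$, $E\ge0$ on a compact interval. Put
$$\begin{aligned}&Q=I,&&\Lambda(\varepsilon)=\frac{\pi c_k}{\sqrt\nu}\Big(\frac{\sqrt2}{\varepsilon}\Big)^{k-1}&&\text{if }\nu>0,\\&Q=I-f,&&\Lambda(\varepsilon)=\frac{\sqrt2\,\pi D}{\varepsilon}&&\text{if }\nu=0.\end{aligned}$$
The constants $D,k,\nu,\alpha,\kappa$ are fixed. By *data* we mean any $C,A,B,S,f,x_0$ as above. Asymptotic statements involving $\varepsilon$ refer to $\varepsilon\to0$.

Section 2 solves an extremal problem for finite sequences, transfers the answer to (1.1), and shows that the ranges of weights cannot be enlarged. Section 3 treats the implicit scheme, metastability and nested variational inequalities.

The lower bounds use the logarithmic growth of triangular truncation [12, 13]. Feischl [14] earlier used triangular truncation to control increments of nested Galerkin approximations for inf-sup stable problems; see also [15, 16].

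We begin with five lemmas. The first collects standard facts.

**Lemma 1.1** [17, 18] *If $\kappa\le\gamma<1$ and $0<r<2\alpha$, then $\gamma I+(1-\gamma)S$ and $I-rA$ are nonexpansive, and*
$$W=(\gamma I+(1-\gamma)S)J_r(I-rA)$$
*is a nonexpansive self-mapping of $C$ with $\mathrm{Fix}(W)=\Omega$. Every nonexpansive $T:C\to C$ has a fixed point, and $I-T$ is monotone and demiclosed.*

**Lemma 1.2** (cf. [13]) *If $M\ge1$ and $\rho\ge2+\frac2\pi\log M$, there are unit vectors $\xi_j,\zeta_j$, $1\le j\le M$, in a Euclidean space such that $\langle\zeta_i,\xi_j\rangle=\operatorname{sgn}(j-i)/\rho$.*

*Proof* The skew-symmetric matrix $T=(\operatorname{sgn}(j-i))$ has the orthogonal eigenvectors $(z^j)_j$, where $z^M=-1$, with eigenvalues $(1+z)/(1-z)$. Hence every diagonal entry of $|T|=(T^*T)^{1/2}$ equals
$$\frac1M\sum_{l=1}^M\Big|\cot\frac{(2l-1)\pi}{2M}\Big|\le\frac4\pi\Big(1+\frac12\log M\Big)\le\rho.$$
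In the polar decomposition $T=U|T|$, the factors commute. So $T_{ij}$ is the inner product of the $i$th column of $|T|^{1/2}$ and the $j$th column of $U|T|^{1/2}$. Divide these columns by $\sqrt\rho$ and complete them to unit vectors in new orthogonal directions. $\square$

The next lemma is a form of the Grünbaum–Zarantonello extension theorem [19].

**Lemma 1.3** *Let $C$ be compact, and let $\Phi$ be a concave nondecreasing $C^1$ function on $[0,(\operatorname{diam}C)^2]$ with $\Phi(0)=0$. A mapping $f$ from a finite subset of $C$ into $C$ that satisfies $\|f(x)-f(y)\|^2\le\Phi(\|x-y\|^2)$ extends to a self-mapping of $C$ satisfying the same inequality.*

*Proof* It suffices to add one point, since we can then exhaust a countable dense set and extend by continuity. Take the new point as the origin, and let $y_i=f(x_i)$ be the given values. Let $y$ minimize $\max_i\big(\|y-y_i\|^2-\Phi(\|x_i\|^2)\big)$, with minimum $\mu$. Then $y=\sum p_iy_i$ is a convex combination over the indices attaining the maximum. Thus $y\in C$ and
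$$2\mu\le\sum_{i,j}p_ip_j\big[\Phi(\|x_i-x_j\|^2)-\Phi(\|x_i\|^2)-\Phi(\|x_j\|^2)\big].$$
For $\Phi(t)=\min\{t,c\}$, the bracket is at most $-2\langle\tilde x_i,\tilde x_j\rangle$, where $\tilde x=x$ if $\|x\|^2<c$ and $\tilde x=0$ otherwise. The sum is then nonpositive. Our $\Phi$ is a positive mixture of these functions, so $\mu\le0$, and $y$ is an admissible new value. $\square$

**Lemma 1.4** *Let $W:C\to C$ be nonexpansive. For each $t>0$ there is $q_t\in C$ with $q_t-Wq_t+tGq_t=0$. Any such points satisfy*
$$\langle Gq_t,q_s-q_t\rangle\ge0\quad(0<s<t),\qquad\langle Gq_t,p-q_t\rangle\ge0\quad(p\in\mathrm{Fix}(W)),\tag{1.5}$$
$$\|Gz-Gq_t\|^2+\nu\|z-q_t\|^{2k}\le\frac{2D}{t}\|z-Wz+tGz\|\quad(z\in C).\tag{1.6}$$

*Proof* Take a fixed point of $(W+tf)/(1+t)$. Monotonicity of $I-W$ gives
$$(t-s)\langle Gq_t,q_s-q_t\rangle\ge s\langle Gq_s-Gq_t,q_s-q_t\rangle\ge0$$
and $\langle z-Wz+tGq_t,z-q_t\rangle\ge0$. Taking $z=p$ completes (1.5). For general $z$ we obtain $t\langle Gz-Gq_t,z-q_t\rangle\le D\|z-Wz+tGz\|$, and (1.3) yields (1.6). $\square$

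**Lemma 1.5** $\ \dfrac{\sqrt k}{k-1}\le c_k\le\dfrac{\sqrt k}{k-1}+\dfrac{\pi}{2\sqrt k}$.

*Proof* The curve $E=F^k$ gives the lower bound. For the upper bound we may assume $E>0$ and write $E=F^k\tan^2\phi$ with $0<\phi<\pi/2$. Apply $\sqrt{ab}\le(ka+b)/(2\sqrt k)$ to $a=F'/F$ and $b=E'/E$. This bounds the integrand of (1.4) by
$$F^{-(k-1)/2}\Big(\frac{\sqrt k}{2}\frac{F'}F+\frac{\phi'}{\sqrt k}\Big).$$
Integrate the first term directly and use the second mean value theorem for the other. $\square$

## 2 Fluctuation analysis

Call $w_1,\dots,w_M\in C$ a *chain* if
$$\langle Gw_i,w_j-w_i\rangle\ge0\quad\text{whenever }i<j.$$
Repetitions are allowed.

**Theorem 2.1** *Let $N(\varepsilon)$ be the supremum, over all $C$ of diameter at most $D$ and all $f:C\to C$ satisfying (1.2), of the integers $N$ for which there is a chain $w_1,\dots,w_{2N}$ with*
$$\|Qw_{2i}-Qw_{2i-1}\|\ge\varepsilon,\quad1\le i\le N.$$
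*Then $\log N(\varepsilon)=(1+o(1))\Lambda(\varepsilon)$. The lower bound is obtained with $C$ a polytope.*

*Proof* **Upper bound.** We associate with each chain a planar curve of the kind appearing in (1.4). Put $M=2N$, $\eta=\varepsilon^{2k+1}$ and $L=\log(1/\eta)$. We may assume $\log M>8L$. Let
$$(F_0,E_0)=(\varepsilon^2/2,0)\ \text{ if }\nu>0,\qquad(F_0,E_0)=(0,\varepsilon^2/2)\ \text{ if }\nu=0.$$
Implied constants in this part depend only on $D,k,\nu$.

Define $w(t)=w_i-w_1$ and $g(t)=Gw_i$ for $t\in[i-1,i)$, and let both functions vanish outside $[0,M)$. Their norms are at most $D$. On $\{(s,t)\in\mathbb R^2:s<t\}$, consider the measure
$$d\mu_u=M^{-1}e^{-u}\exp\big(-e^{-u}(t-s)\big)\,ds\,dt.$$
Both of its marginals are Lebesgue measure divided by $M$. Set
$$X(u)=\int\|w(t)-w(s)\|^2d\mu_u,\qquad Y(u)=\int\|g(t)-g(s)\|^2d\mu_u,$$
$$\Theta(u)=\int\big(\langle g(s),w(t)\rangle-\langle g(t),w(s)\rangle\big)\,d\mu_u.$$
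Since the marginals agree,
$$\Theta(u)=\int\big(2\langle g(s),w(t)-w(s)\rangle+\langle g(t)-g(s),w(t)-w(s)\rangle\big)\,d\mu_u.$$

Let $L\le u\le\log M-L$. The square $[0,M)^2$ has mass between $1-\eta$ and $1$. The set where exactly one of $s,t$ belongs to $[0,M)$ has mass at most $2\eta$. The chain property, (1.3) and Jensen's inequality therefore give
$$2\Theta(u)\ge Y(u)+\nu X(u)^k-O(\eta).\tag{2.1}$$
In the same range,
$$F_0-O(\eta)\le X(u)\le D^2+O(\eta),\qquad Y(u)\ge E_0-O(\eta).\tag{2.2}$$
To see the lower bounds, symmetrize $\mu_u$ in $s$ and $t$. On each square $[2i-2,2i)\times[2j-2,2j)$ inside $[0,M)^2$, its density varies by a factor of at most $e^{4\eta}$. The unweighted mean of $\|w(t)-w(s)\|^2$ there is at least the sum of the variances of $w$ on the two sides, and each variance is at least $F_0/2$. The argument for $g$ is the same.

Next, let $\hat w,\hat g$ be the unitary Fourier transforms, and put
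$$a(\tau)=\frac2\pi\arctan\tau,\qquad b(\tau)=\frac{\tau^2}{1+\tau^2}.$$
With $\tau=e^u|\xi|$, Plancherel's theorem gives
$$X(u)=\frac2M\int b(\tau)\|\hat w\|^2d\xi,\qquad Y(u)=\frac2M\int b(\tau)\|\hat g\|^2d\xi,$$
$$|\Theta(u)|\le\frac2M\int\frac{\tau}{1+\tau^2}\|\hat w\|\|\hat g\|\,d\xi.$$
Define the nondecreasing $C^1$ functions
$$F(u)=\frac2M\int a(\tau)\|\hat w\|^2d\xi,\qquad E(u)=\frac2M\int a(\tau)\|\hat g\|^2d\xi.$$
Both are at most $2D^2$. Since $\tau a'(\tau)=\frac2\pi\frac{\tau}{1+\tau^2}$, the Cauchy–Schwarz inequality yields
$$2|\Theta(u)|\le\pi\sqrt{F'(u)E'(u)}.\tag{2.3}$$

Both $a(\tau)$ and $b(\tau)$ lie in $[0,1]$ and between $1-1/\tau$ and $\tau$. Considering $\tau\le1/\eta$ and $\tau>1/\eta$ separately, we obtain $a(\eta^2\tau)\le b(\tau)+\eta$ and $b(\eta^2\tau)\le a(\tau)+\eta$. Thus
$$F(u-2L)\le X(u)+O(\eta),\qquad X(u-2L)\le F(u)+O(\eta),\tag{2.4}$$
and likewise for $E$ and $Y$. By (2.2), on $[3L,\log M-3L]$ we have
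$$F_0-O(\eta)\le F\le D^2+O(\eta),\qquad E\ge E_0-O(\eta).\tag{2.5}$$
On this interval the nondecreasing function $Z=E+\nu F^k$ is bounded, and $\eta/Z\to0$ uniformly. In particular, $\log Z$ increases by only $O(L)$.

On $\mathcal I=[5L,\log M-3L]$, inequalities (2.1), (2.3) and (2.4) now give
$$\pi\sqrt{F'(u)E'(u)}\ge(1-o(1))Z(u-2L).$$
The delay $2L$ costs little. Indeed, since $x\ge1+\log x$,
$$\int_{\mathcal I}\frac{Z(u-2L)}{Z(u)}\,du\ge|\mathcal I|-\int_{\mathcal I}\big(\log Z(u)-\log Z(u-2L)\big)\,du\ge\log M-O(L^2).$$
It follows that
$$\log M\le(\pi+o(1))\int_{\mathcal I}\frac{\sqrt{F'E'}}{E+\nu F^k}\,du+O(L^2).\tag{2.6}$$

If $\nu>0$, then $F\ge F_*:=(1-o(1))\varepsilon^2/2$. Dividing $F$ by $F_*$ and $E$ by $\nu F_*^k$ shows that the integral is at most $c_k\nu^{-1/2}F_*^{-(k-1)/2}$. If $\nu=0$, then by (2.5) it is at most
$$\Big(\int F'\Big)^{1/2}\Big(\int\frac{E'}{E^2}\Big)^{1/2}\le(1+o(1))\frac{\sqrt2D}{\varepsilon}.$$
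In both cases $L^2=o(\Lambda(\varepsilon))$, and the upper bound follows.

**Lower bound.** We now build a chain from a curve.

- If $\nu>0$, put $\Psi(F)=F^k$ and take a curve $(F,E)$ that nearly attains (1.4). After a small perturbation, both coordinates are strictly increasing.
- If $\nu=0$, put $\Psi=0$ and take the curve $F=1-1/E$, $1\le E\le E_*$, with $E_*$ large.

Then $\mathcal T=\int\sqrt{F'E'}/(E+\Psi(F))$ is as close as we wish to $c_k$ or to $1$, respectively.

Partition the curve at points $(F_l,E_l)$, $0\le l\le m$, and fix a new small number $\eta>0$. With $F_{-1}=E_{-1}=0$, set
$$a_l=F_l-F_{l-1},\qquad b_l=E_l-E_{l-1},\qquad Z_l=E_l+b_l+\eta+\Psi(F_l+a_l+\eta).$$
For a fine partition and small $\eta$, the Riemann sum
$$\mathcal T'=\sum_{l=1}^m\frac{\sqrt{a_lb_l}}{Z_l}$$
is as close as we wish to $\mathcal T$. If $\nu=0$, we can also ensure that $\max_l(F_l+a_l+\eta)<1$. All these choices are now fixed.

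For small $\theta>0$, put $M_0=2$ and
$$\rho_l=\frac{2\sqrt{a_lb_l}}{\theta Z_l},\qquad M_l=\Big\lfloor\exp\Big(\frac\pi2(\rho_l-2)\Big)\Big\rfloor,\quad1\le l\le m.$$
Order the words $i=(i_m,\dots,i_0)$, with $1\le i_l\le M_l$, lexicographically. There are $2N$ of them, where
$$\log N=\pi\mathcal T'/\theta-O(1).\tag{2.7}$$
The *level* of two distinct words is the largest $l$ at which they differ. The $N$ consecutive pairs of words have level $0$.

To every $l$ and every prefix $(i_m,\dots,i_{l+1})$, assign its own Euclidean space, orthogonal to all the others. For $l\ge1$, place in it the vectors of Lemma 1.2 with parameters $M_l,\rho_l$, and let $\xi_i^l,\zeta_i^l$ be those numbered $i_l$. For $l=0$, take orthonormal vectors $e,e'$ in it and put $\xi_i^0=(-1)^{i_0}e$, $\zeta_i^0=(-1)^{i_0}e'$. Define
$$u_i=\sum_{l=0}^m\sqrt{a_l/2}\,\xi_i^l,\qquad v_i=\sum_{l=0}^m\sqrt{b_l/2}\,\zeta_i^l.$$
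If $i,j$ have level $l$, their components above $l$ coincide and their components below $l$ are orthogonal. Hence
$$\|u_i-u_j\|^2\le F_l+a_l,\qquad\|v_i-v_j\|^2\le E_l+b_l,\tag{2.8}$$
with equality for $l=0$. Moreover, $\langle v_i,u_j\rangle=\frac14\theta Z_l\operatorname{sgn}(j_l-i_l)$ if $l\ge1$, and this inner product is zero if $l=0$ or $i=j$.

We next correct these inner products. Let $\chi_l(i,j)$ equal $1$ if $i,j$ agree in all positions $\ge l$, and $0$ otherwise, so that $\chi_{m+1}\equiv1$. Put
$$R_{ij}=-\sum_{l=1}^m\frac{Z_l}4\big(\chi_{l+1}(i,j)-\chi_l(i,j)\big)-\frac{Z_0}2\chi_1(i,j)\mathbf 1_{\{i_0=2\}}\mathbf 1_{\{j_0=1\}}.$$
Each $\chi_l$ is the Gram matrix of a family of unit vectors. Consequently $R_{ij}=\langle p_i,p'_j\rangle$ for vectors whose norms are bounded independently of $\theta$.

In a new orthogonal space, append $\sqrt\theta\,p_i$ to $v_i$ and $\sqrt\theta\,p'_j$ to $u_j$. No distance decreases, and for small $\theta$ the squared distances in (2.8) increase by at most $\eta$. We now have $\langle v_i,u_j\rangle=0$ for $j\ge i$, and $\langle v_i,u_j\rangle=-\theta Z_l/2$ for $j<i$ of level $l$. Therefore, for $i<j$ of level $l$,
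$$\begin{aligned}\langle v_i,u_j-u_i\rangle&=0,\\2\langle v_i-v_j,u_i-u_j\rangle&=\theta Z_l\ge\theta\big(\|v_i-v_j\|^2+\Psi(\|u_i-u_j\|^2)\big).\end{aligned}\tag{2.9}$$

Finally, put $w_i=su_i$ and $g_i=s\theta v_i$, where
$$s=\frac{\varepsilon}{\sqrt2},\quad\theta=\sqrt\nu\,s^{k-1}\quad\text{if }\nu>0;\qquad s=D,\quad\theta=\frac{\varepsilon}{\sqrt2D}\quad\text{if }\nu=0.$$
Let $C$ be the convex hull of all $w_i$ and $w_i-g_i$. If $\nu>0$, its diameter is $O(\varepsilon)$. If $\nu=0$, its diameter is at most $D\max_l(F_l+a_l+\eta)^{1/2}+O(\varepsilon)$. In either case it is at most $D$ for small $\varepsilon$.

By (2.9), the points $w_i$ are distinct and the assignment $f(w_i)=w_i-g_i$ satisfies (1.2). For small $\varepsilon$, Lemma 1.3 with $\Phi(t)=t-\nu t^k$ extends it to $C$. The $w_i$ form a chain, and equality in (2.8) at level $0$ gives the required jumps of size at least $\varepsilon$. Now (2.7) proves the lower bound. $\square$

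We return to (1.1). For $0<\sigma\le1$, consider the controls
$$\alpha_n=(n+2)^{-\sigma},\qquad\beta_n=\beta,\qquad\gamma_n=\gamma,\qquad r_n=r,\qquad e_n=0,\tag{2.10}$$
where $\beta,\gamma\in(0,1)$, $\gamma\ge\kappa$ and $0<r<2\alpha$. They satisfy (a)–(e). We write $\lambda=1-\beta$.

**Theorem 2.2** *Let $\{x_n\}$ be generated by (1.1). For fixed controls, let $\mathcal N(\varepsilon)$ be the supremum of $\mathrm{Fl}_\varepsilon(Qx_n)$ over all data with $\operatorname{diam}C\le D$ and $f$ satisfying (1.2).*

*(i) For all controls satisfying (a)–(e),*
$$\log\mathcal N(\varepsilon)\ge(1-o(1))\Lambda(\varepsilon).$$
*This holds even with $S=I$, $B=\partial I_C$ and $A$ the gradient of a convex function.*

*(ii) Assume (2.10), with $\sigma<1$ if $\nu>0$ and $\sigma<1/2$ if $\nu=0$. Then*
$$\log\mathcal N(\varepsilon)=(1+o(1))\Lambda(\varepsilon).$$
*Moreover, $Qx_n$ converges strongly to $Q\bar x$ for a point $\bar x$ satisfying $\bar x=\mathrm{Proj}_\Omega f(\bar x)$.*

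*Proof* (i) Take the polytope $C$, the mapping $f$ and the chain $w_1,\dots,w_{2N}$ supplied by Theorem 2.1 for $\varepsilon+2\varepsilon^2$. Fix $x_0\in C$, and put $S=I$, $B=\partial I_C$ and
$$K_i=\operatorname{conv}\{w_j:j\ge i\},\qquad A_m=\sum_{i=1}^m\mu_i(I-\mathrm{Proj}_{K_i}),$$
where $0<\mu_i\le2^{-i}/\alpha$. The mapping $A_m$ is $\alpha$-inverse-strongly monotone and is the gradient of $\frac12\sum_{i\le m}\mu_i\operatorname{dist}(\cdot,K_i)^2$. Hence $(A_m+B)^{-1}(0)=K_m$.

First, we show that $Qw_m$ is a cluster point of $\{Qx_n\}$ when $A=A_m$. Since $\|y_n-w_m\|\le\|z_n-w_m\|+\|e_n\|$, expanding the squares gives
$$\|x_{n+1}-w_m\|^2\le\|x_n-w_m\|^2-\alpha_n(1-\beta_n)h_n+2D\|e_n\|,$$
where
$$h_n=2\langle Gx_n,x_n-w_m\rangle-\alpha_nD^2+\frac{\beta_n}{\alpha_n}\|x_n-y_n\|^2.$$
By (a), (b) and (e), $\liminf h_n\le0$. Pass to a subsequence realizing this lower limit along which $x_n\to x$ and $r_n\to r_*>0$. Along it, $x_n-y_n\to0$. Thus $x=\mathrm{Proj}_C(x-r_*A_mx)$, so $x\in K_m$. We also obtain
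$$\langle Gx,x-w_m\rangle\le0\le\langle Gw_m,x-w_m\rangle,$$
the second inequality by the chain property. Now (1.3) gives $Qx=Qw_m$.

Choose the $\mu_m$ and indices $n_1<n_2<\cdots$ inductively, so that the orbit for $A_m$ satisfies
$$\|Qx_{n_i}-Qw_i\|<\varepsilon^2,\quad i\le m.$$
These finitely many inequalities persist when $\mu_{m+1}$ is small, because each iterate depends continuously on $\mu_{m+1}\ge0$. The cluster point property then supplies $n_{m+1}$. For $A=A_{2N}$ we get $\mathrm{Fl}_\varepsilon(Qx_n)\ge N$.

(ii) Take $W$ from Lemma 1.1 and $q_t$ from Lemma 1.4. The mappings $U_n=W(I-\alpha_nG)$ are nonexpansive, and $x_{n+1}=\beta x_n+\lambda U_nx_n$. We claim that, uniformly in the data,
$$\|Qx_n-Qq_{\alpha_n}\|=O(n^{-c})\quad\text{for some }c>0.\tag{2.11}$$

For $x\in C$ and $z=x-\alpha_nGx$, we have $\|Qz-Qx\|\le2D\alpha_n$ and
$$\|z-Wz+\alpha_nGz\|\le\|x-U_nx\|+2D\alpha_n^2.$$
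By (1.6), for every $\delta>0$ there is therefore $c>0$ such that
$$\|x-U_nx\|=O(\alpha_nn^{-\delta})\quad\Longrightarrow\quad\|Qx-Qq_{\alpha_n}\|=O(n^{-c}).\tag{2.12}$$
In both cases below we use the window $n-\ell\le j\le n$, where $\ell=\lfloor n^{1-\delta}/2\rfloor$. On it, $\alpha_j-\alpha_n=O(\alpha_nn^{-\delta})$.

*Case $\nu>0$.* Put $\delta=(1-\sigma)/2$. Let $\hat x$ be a fixed point of $U_n$, and set $s_j=\|x_j-\hat x\|$. By (1.2), $\|f(x_j)-f(\hat x)\|\le s_j-\frac\nu2s_j^{2k-1}$. Hence, on the window,
$$s_{j+1}\le s_j-\tfrac12\lambda\nu\alpha_ns_j^{2k-1}+O(\alpha_nn^{-\delta}).\tag{2.13}$$
Put $\rho=n^{-\delta/(2k)}$. For large $n$, every step with $s_j\ge\rho$ decreases $s_j$ by at least $\frac14\lambda\nu\alpha_n\rho^{2k-1}$. Since $\ell\alpha_n\rho^{2k-1}\to\infty$, some $s_j$ in the window is below $\rho$. All later ones in the window are at most $\rho+O(\alpha_nn^{-\delta})$. Applying (2.12) to $\hat x$ proves (2.11).

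*Case $\nu=0$.* Put $\delta=(\frac12-\sigma)/3$, $d_j=x_{j+1}-x_j$ and $\tau_j=D(\alpha_j-\alpha_{j+1})$. Then
$$d_{j+1}=\beta d_j+\lambda(U_{j+1}x_{j+1}-U_jx_j),\qquad\|U_{j+1}x_{j+1}-U_jx_j\|\le\|d_j\|+\tau_j.$$
It follows that $\|d_{j+1}\|\le\|d_j\|+\tau_j$ and
$$\frac\beta\lambda\|d_{j+1}-d_j\|^2\le\|d_j\|^2-\|d_{j+1}\|^2+\tau_j(2\|d_j\|+\tau_j).\tag{2.14}$$

Suppose that $\|d_n\|=O(n^{-\rho})$ for some $\rho\in[0,\sigma]$, as is true for $\rho=0$. Let $m=\lfloor n/2\rfloor$. Summing (2.14) gives $\sum_{j=m}^{n-1}\|d_{j+1}-d_j\|^2=O(n^{-2\rho})$. Summation by parts and the Cauchy–Schwarz inequality then give
$$\sum_{j=m}^n\|d_j\|^2=\langle d_n,x_{n+1}-x_m\rangle-\sum_{j=m}^{n-1}\langle d_{j+1}-d_j,x_{j+1}-x_m\rangle=O(n^{1/2-\rho}).$$
So some $j$ in the window satisfies $\|d_j\|^2=O(n^{\delta-1/2-\rho})=O(n^{-2\rho-2\delta})$. Hence
$$\|d_n\|\le\|d_j\|+D(\alpha_j-\alpha_n)=O(n^{-\rho-\delta}).$$
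Finitely many repetitions yield $\|d_n\|=O(n^{-\sigma-\delta})$. Since $d_n=\lambda(U_nx_n-x_n)$, implication (2.12) proves (2.11).

By (2.11), $\|Qx_n-Qq_{\alpha_n}\|\le\varepsilon^2$ beyond an index that is polynomial in $1/\varepsilon$. By (1.5), the points $q_{\alpha_n}$, taken in order, form chains. Thus
$$\mathcal N(\varepsilon)\le\varepsilon^{-O(1)}+N(\varepsilon-2\varepsilon^2).$$
Theorem 2.1 and part (i) give the asymptotic formula. In particular, $Qx_n$ and $Qq_{\alpha_n}$ converge strongly to the same limit, and in both cases $Gq_{\alpha_n}$ converges strongly.

Finally, let $\bar x$ be a weak cluster point of $\{q_{\alpha_n}\}$. Demiclosedness of $I-W$ and of $G$ gives $\bar x\in\Omega$ and $Gq_{\alpha_n}\to G\bar x$. Thus the common limit is $Q\bar x$. Passing to the limit in (1.5) gives $\langle G\bar x,p-\bar x\rangle\ge0$ for all $p\in\Omega$, that is, $\bar x=\mathrm{Proj}_\Omega f(\bar x)$. $\square$

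Neither range of $\sigma$ in Theorem 2.2(ii) can be enlarged.

**Theorem 2.3** *Let the controls be given by (2.10).*

*(i) If $\nu>0$ and $\sigma=1$, then $\log\mathcal N(\varepsilon)\ge c\,\varepsilon^{-2(k-1)}$ for some $c>0$ and all small $\varepsilon$.*

*(ii) If $\nu=0$ and $0<\sigma\le1$, there are data with $\Omega=\{0\}$ for which $\{x_n\}$ does not converge strongly. If $\sigma\ge1/2$, they can be chosen so that $\{x_n-f(x_n)\}$ does not converge strongly either.*

*Proof* We take $A=0$ and $B=\partial I_C$, and put $p=\lambda(1-\gamma)\in(0,1)$. Complex Hilbert spaces are regarded as real subspaces of $H$. If $S$ is multiplication by $e^{i\varphi}$, then (1.1) becomes
$$x_{n+1}=\zeta x_n-\lambda\omega\alpha_nGx_n,\tag{2.15}$$
where $\omega=\gamma+(1-\gamma)e^{i\varphi}$ and $\zeta=1-p+pe^{i\varphi}$.

(i) Let $C=\{x\in\mathbb C:|x|\le2\varepsilon\}$, $x_0=2\varepsilon$ and $Gx=\nu|2x|^{2k-2}x$. The standard monotonicity inequality for power maps gives $\langle Gx-Gy,x-y\rangle\ge\nu|x-y|^{2k}$. For small $\varepsilon$, the derivative of $G$ on $C$ is symmetric with spectrum in $[0,1]$, so also $\langle Gx-Gy,x-y\rangle\ge|Gx-Gy|^2$. Thus $f=I-G$ maps $C$ into itself and satisfies (1.2).

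By (2.15), $|x_n-\zeta^nx_0|=O(\varepsilon^{2k-1}\log(n+1))$. Also $\zeta=e^{ip\varphi}+O(\varphi^2)$. Take $\varphi=\exp(-c'\varepsilon^{2-2k})$ with a small constant $c'>0$. For small $\varepsilon$,
$$|x_n-2\varepsilon e^{inp\varphi}|\le\varepsilon/2,\quad0\le n\le\varphi^{-3/2}.$$
The number of half-turns in this range has order $\varphi^{-1/2}$, and each gives an $\varepsilon$-fluctuation.

(ii) We first study (2.15) on the whole space $L^2([1,2];\mathbb C)$, with $x_0=0$ and $\varphi=\xi/K$. Here $\xi\in[1,2]$ and $K$ is a large integer. Put
$$m_n=\sum_{j<n}\alpha_j\zeta^{n-1-j},\qquad\Sigma=\sum_{j<K}\alpha_j\ge K\alpha_K.$$
Fix an integer $L\ge1$ and let $K\to\infty$. Uniformly in $\xi$, the quotient $|m_{LK}|/\Sigma$ tends to $1$ if $\sigma=1$, and to
$$(1-\sigma)\Big|\int_0^Lt^{-\sigma}e^{-ip\xi t}\,dt\Big|$$
if $\sigma<1$. As $L\to\infty$, the latter tends uniformly to $\Gamma(2-\sigma)(p\xi)^{\sigma-1}>2/5$. Moreover, Abel summation gives
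$$|m_{LK+j}-\zeta^jm_{LK}|\le\frac{2\alpha_{LK}}{|1-\zeta|}\le\frac{4\Sigma}{p}\frac{\alpha_{LK}}{\alpha_K},\quad j\ge0.$$
We can therefore fix $L$ so that, for all large $K$, we have $|m_{LK}|\ge\Sigma/3$ and the last bound is at most $\Sigma/100$.

Put $u=1/(\lambda\omega m_{LK})$, so that $\|u\|\to0$ as $K\to\infty$. For the translation $f(x)=x+u$, the orbit is $\tilde x_n=m_n/m_{LK}$. It is bounded independently of $n$ and $K$. It also tends to zero as $n\to\infty$, because $\sup_\xi|\zeta|<1$.

Let
$$\tilde\zeta=\exp\Big(\frac{ip\xi}{K}-\frac{p(1-p)\xi^2}{2K^2}\Big).$$
Then $|\zeta-\tilde\zeta|=O(K^{-3})$, and both moduli are at most $1-c/K^2$ for some $c>0$. Hence $\sup_j|\zeta^j-\tilde\zeta^j|=O(1/K)$, and for large $K$,
$$|\tilde x_{LK+j}-\tilde\zeta^j|\le1/20,\quad j\ge0.\tag{2.16}$$

Consider the unit vector $\phi(\xi)=e^{ipK\xi}$ and the time $n_*=LK+K^2$. We have
$$\langle\tilde\zeta^j,\phi\rangle=\int_1^2e^{-jp(1-p)\xi^2/(2K^2)}\cos\frac{(j-K^2)p\xi}{K}\,d\xi.$$
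For $j=K^2$, this is at least $e^{-1/2}$. For other $j$, the second mean value theorem bounds it by $2K/(p|j-K^2|)$. For $n<LK$, the functions $\tilde x_n$ and their $\xi$-derivatives are uniformly bounded, so integration by parts gives $\langle\tilde x_n,\phi\rangle=O(1/K)$. Together with (2.16), these estimates show that
$$\langle\tilde x_{n_*},\phi\rangle\ge\frac{11}{20},\qquad\langle\tilde x_n,\phi\rangle\le\frac14\quad\text{if }|n-n_*|\ge\frac{10K}{p}.\tag{2.17}$$

Now take
$$f(x)=x+u-\tau\big(\langle x,\phi\rangle-\tfrac14\big)_+\phi,\qquad0\le\tau\le1.$$
This mapping is nonexpansive, being a translate of a convex combination of the identity and the projection onto a half-space. Each step of the iteration is nonexpansive, so (2.17) gives
$$\sup_n\|x_n-\tilde x_n\|\le\tau\sum_n\alpha_n\big(\langle\tilde x_n,\phi\rangle-\tfrac14\big)_+=O(\tau K^{1-2\sigma}).$$
If $\sigma\ge1/2$, choose $\tau>0$, independently of $K$, so that this is at most $1/20$. If $\sigma<1/2$, take $\tau=0$. In either case,
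$$\|x_{n_*}\|\ge\tfrac12,\qquad\|x_{n_*}-f(x_{n_*})\|\ge\tfrac\tau4-\|u\|.\tag{2.18}$$
The orbit is bounded independently of $K$, and $\|x_n\|\le n\|u\|$. For large $n$, the nonlinear term of $f$ vanishes at $x_n$, so $x_n-\tilde x_n$ is multiplied by $\zeta$ at each step. Hence $x_n\to0$.

We can thus choose $K_1<K_2<\cdots$ so that the corresponding vectors satisfy $\|u^{(j)}\|\le2^{-j}$ and the finite sets $\{n:\|x_n^{(j)}\|>2^{-j}\}$ are pairwise disjoint. Form the Hilbert direct sums of the spaces and of the mappings $S$ and $f$. The resulting orbit is bounded, and $\mathrm{Fix}(S)=\{0\}$.

Let $C$ be a closed ball centered at zero that contains every $x_n$ and $f(x_n)$. Replacing $f$ by $\mathrm{Proj}_Cf$ leaves the orbit unchanged. By (2.18), arbitrarily remote components of $\{x_n\}$ reach norm $1/2$, so this sequence is not relatively compact. If $\tau>0$, the same reasoning applies to $\{x_n-f(x_n)\}$. A dilation makes $\operatorname{diam}C=D$. $\square$

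## 3 Applications

For Moudafi's implicit scheme [2], the weights need not be powers.

**Theorem 3.1** *Let $\{\alpha_n\}\subset(0,1)$ decrease strictly to zero. Let $W:C\to C$ be nonexpansive, let $f:C\to C$ satisfy (1.2), and let*
$$u_n=\alpha_nf(u_n)+(1-\alpha_n)Wu_n.$$
*The supremum of $\mathrm{Fl}_\varepsilon(Qu_n)$ over all such problems with $\operatorname{diam}C\le D$ is $\exp\big((1+o(1))\Lambda(\varepsilon)\big)$.*

*Proof* We have $u_n=q_{t_n}$ with $t_n=\alpha_n/(1-\alpha_n)$. So (1.5) and Theorem 2.1 give the upper bound.

For the lower bound, use the construction in Theorem 2.2(i) with $W=\mathrm{Proj}_C(I-\alpha A_m)$. Every cluster point $x$ of $\{u_n\}$ belongs to $K_m$ and satisfies $\langle Gx,x-w_m\rangle\le0$ by (1.5). As before, $Qx=Qw_m$. By (1.6), each $Qu_n$ depends continuously on $\mu_{m+1}\ge0$, so the same induction applies. $\square$

We next determine how often a counterfunction must be iterated. For a class of sequences, let $J(\varepsilon)$ be the least integer $J$ with the following property. For every sequence $\{u_n\}$ in the class and every $h:\mathbb N\to\mathbb N$ with $h(n)\ge n$, there is $n\le h^{(J)}(0)$ such that
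$$\|u_i-u_j\|<\varepsilon,\quad\forall i,j\in[n,h(n)].$$
Here $h^{(J)}$ is the $J$th iterate of $h$.

**Corollary 3.2** *For the sequences $\{Qx_n\}$ of Theorem 2.2(ii), and for the sequences $\{Qu_n\}$ of Theorem 3.1,*
$$\log J(\varepsilon)=(1+o(1))\Lambda(\varepsilon).$$

*Proof* If a sequence has at most $N$ fluctuations, one of the intervals $[h^{(i)}(0),h^{(i+1)}(0)]$, $0\le i\le N$, contains none.

Conversely, suppose that it has fluctuations $(m_i,n_i)$, $1\le i\le N$. For $n\le m_N$, put $h(n)=n_i$, where $i$ is least with $m_i\ge n$. Otherwise put $h(n)=\max\{n,n_N\}$. Then $h^{(N-1)}(0)\le m_N$, and $[n,h(n)]$ contains a fluctuation for every $n\le m_N$. Thus $J(\varepsilon)$ equals the largest number of fluctuations in the class. $\square$

For example, when $k=2$ and $\nu>0$, the optimal number of iterations for the implicit scheme is $\exp(\Theta(1/\varepsilon))$. The number obtained from [11] is at least exponential in $\varepsilon^{-6}$.

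Finally, write $VI(K,G)$ for the set of $u\in K$ such that $\langle Gu,y-u\rangle\ge0$ for all $y\in K$. Theorem 2.1 covers both inner and outer approximation of the constraint set, without strong monotonicity of $G$.

**Corollary 3.3** *Let $f:C\to C$ satisfy (1.2). Let $\{K_n\}$ be a decreasing sequence of nonempty closed convex subsets of $C$, and let $u_n\in VI(K_n,I-f)$. The supremum of $\mathrm{Fl}_\varepsilon(Qu_n)$ over all such problems with $\operatorname{diam}C\le D$ is $\exp\big((1+o(1))\Lambda(\varepsilon)\big)$. The same holds for increasing sequences of sets.*

*Proof* Finitely many of the $u_n$, listed from the largest set to the smallest, form a chain. Conversely, each point $w_i$ of a chain belongs to $VI(\operatorname{conv}\{w_j:j\ge i\},G)$. List these sets in either order, continue with a constant sequence, and apply Theorem 2.1. $\square$
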